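# Online Task Offloading with One-Bit Feedback and Known Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the offloading model of Zhao, Zhu, Yang and Luo, each task goes to one of $K$ fog nodes, which returns one happiness bit. The bit follows a logit model with $d$ unknown weights per node, so it compares a linear score with a logistic threshold. We ask what happens when the threshold belongs to the task, like a deadline, and the task node knows it. Every node still obeys the same logit law. Yet the minimax regret over $T$ slots falls from at least order $\sqrt T$ to
$$\Theta\big(\min\{K^{4/3}d,\;Kd^{3/2}\}\,\log T\big).$$
The bounds match up to universal constants once $T$ exceeds a fixed polynomial in $Kd$. As a by-product, the zero cell of every stationary Poisson hyperplane tessellation of $\mathbb R^d$ has $O(d^{3/2})$ facets in expectation.

## 1. Introduction

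Fog networks let a device pass its tasks to nearby nodes, whose preferences it usually has to learn. Zhao et al. [1] modeled this as a bandit problem in which each node has its own weight vector and answers with one logit bit. Their algorithm, TOOF, extends the optimistic method of [2] and has cumulative regret $\tilde O(d\sqrt{KT})$.

Later work has sharpened the theory of logistic bandits [3, 4] and of linear bandits with adaptively chosen features [5]. In these works the noise is hidden from the learner. Regret of order $\sqrt{KT}$ is then unavoidable in the model of [1], even with constant features [6].

The logit law, however, does not say whose noise it is. A node is happy when its score reaches a random threshold, and it is natural to read this threshold as the service level that the task demands. The task node created the task, so it may know this level. How many tasks must then be sent to an unhappy node while a happy one is available?

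Several nearby problems have been studied. Threshold bandits [7] announce a threshold, but have random arm values and no features. Contextual search [8] lets the learner choose the threshold, and has total error $O(d\log d)$ for one weight vector. Block and Simchowitz [9] obtain logarithmic mistake bounds for halfspaces and apply them to noiseless bandits. They need the whole feature vector to have a bounded density, whereas here only one scalar is random. Set-membership estimation has been used for linear bandits with bounded real-valued noise [10]. Finally, Beygelzimer et al. [11] explore uniformly when no classifier predicts success. This costs a factor $K$ over the total mistake bound, which here would lead to order $K^2d\log T$.

Our contributions are as follows. First, we modify TOOF to obtain regret $O(K^{4/3}d\log T)$, using a confidence radius that depends on neither $d$ nor $T$. Second, we bound the widths of a convex set under random cuts with adversarial directions. This gives regret $O(Kd^{3/2}\log T)$ and the facet bound. Third, we show that no policy beats the better of the two regret bounds by more than a constant factor.

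Section 2 gives the model and Section 3 defines the regret. Section 4 presents the algorithms and their guarantees, and Section 5 concludes. The proofs are in the Appendix. We report no simulations.

*Notations:* $\|x\|_Z^2=x^\top Zx$, and $\|\cdot\|$ is the Euclidean or operator norm. Logarithms are natural. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

## 2. System Model

There are $K\ge2$ nodes with unknown weights $w_i\in\mathbb R^d$, where $\|w_i\|\le1$. Slot $t$ has three steps.

1. The environment chooses features $x_i^{(t)}$ with $\|x_i^{(t)}\|\le1$. They may depend on the weights, on everything in earlier slots, and on the environment's own randomness. Queue lengths are an example. The score of node $i$ is $\theta_i^{(t)}=w_i^\top x_i^{(t)}$.
2. The task draws a standard logistic threshold $\tau_t$, independently of everything so far.
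3. The task node sees the features and $\tau_t$. It chooses a node $I_t$ and receives only the bit $y_{I_t}^{(t)}$. Here $y_i^{(t)}=1$ if $\theta_i^{(t)}\ge\tau_t$, and $y_i^{(t)}=-1$ otherwise.

Given the past and the features, each node therefore satisfies
$$\Pr[y_i^{(t)}=\pm1]=\frac1{1+\exp(\mp w_i^\top x_i^{(t)})},$$
which is the feedback law of [1]. We use only three properties of the logistic density $f$:
$$f\le\tfrac14\ \text{ on }\mathbb R,\qquad f\ge\tfrac16\ \text{ on }[-1,1],\qquad f\ge\tfrac1{10}\ \text{ on }[-2,2].\tag{1}$$

## 3. Problem Formulation

The objective in [1] is the long-term sum of the bits. We measure its shortfall from the best assignment in hindsight:
$$R(T)=\frac12\sum_{t=1}^T\Big(\max_iy_i^{(t)}-y_{I_t}^{(t)}\Big)=\sum_{t=1}^T\mathbf 1\Big\{\theta_{I_t}^{(t)}<\tau_t\le\max_i\theta_i^{(t)}\Big\}.$$
The maximum is attained by the node with the highest score, which is also the benchmark of [1]. For a policy that ignores the thresholds, (1) shows that $\mathbb ER(T)$ is between $1/6$ and $1/4$ of the expected cumulative score regret used there.

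Let $R^*(K,d,T)$ be the infimum over randomized policies of the supremum of $\mathbb ER(T)$ over weights and environments. Our goal is to find its order.

## 4. Online Task Offloading

### 4.1. Task Offloading with Known Thresholds

The first algorithm keeps the state of TOOF, an estimate $\bar w_i$ and a matrix $Z_i$ for each node. We drop the slot index.

**Algorithm 1** (radius $\gamma\ge1$). Start with $\bar w_i=0$ and $Z_i=I$. In each slot:

1. Compute $\sigma_i=\|x_i\|_{Z_i^{-1}}$ and $U_i=\bar w_i^\top x_i+\gamma\sigma_i$. Let $J$ be the first maximizer of $U_i$.
2. If $\tau_t\le U_J$, take $I_t=J$. Otherwise toss a fair coin, and take $I_t=J$ on heads and a uniformly random node on tails. Observe the bit $y$.
3. If $x_J\ne0$, add $x_Jx_J^\top/\sigma_J$ to $Z_J$.
4. Project $\bar w_{I_t}$, in the norm of $Z_{I_t}$, onto $\{w:\|w\|\le1,\ y(w^\top x_{I_t}-\tau_t)\ge0\}$.

The index $U_i$ need not be a valid upper confidence bound. Tasks that appear hopeless are used to find the nodes for which it fails. This step adapts the exploration of [11], the projection follows recursive consistent estimation [12], and the factor $1/\sigma_J$ is an online form of $\ell_1$ Lewis weighting [13].

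The second algorithm is the usual optimistic rule over all consistent weights.

**Algorithm 2.** Start with each $\mathcal W_i$ equal to the unit ball. In each slot:

1. Let $I_t$ be the first maximizer of $\max_{w\in\mathcal W_i}w^\top x_i$. Observe the bit $y$.
2. Intersect $\mathcal W_{I_t}$ with $\{w:y(w^\top x_{I_t}-\tau_t)\ge0\}$.

Both algorithms solve only convex programs. Neither needs $T$ or the law of the thresholds.

### 4.2. Theoretical Guarantees

**Proposition 1.** *For $T\ge2$, Algorithm 1 satisfies*
$$\mathbb ER(T)\le C\big(\gamma+K/\gamma^2\big)Kd\log T.$$
*In particular, $\gamma=K^{1/3}$ gives $\mathbb ER(T)\le CK^{4/3}d\log T$.*

The analysis of Algorithm 2 rests on a geometric statement.

**Proposition 2.** *Let $(\mathcal F_s)$ be a filtration. Let $x_s\in\mathbb R^d$ be $\mathcal F_{s-1}$-measurable with $\|x_s\|\le1$. Let $\xi_s$ be $\mathcal F_s$-measurable, with a density given $\mathcal F_{s-1}$ that is at most $1/4$ everywhere and at least $1/10$ on $[-1,1]$. Define*
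$$\mathcal C_s=\{v:\|v\|\le2,\ \text{no }\xi_r\text{ with }r<s\text{ lies strictly between }0\text{ and }x_r^\top v\}$$
*and $h_s=\max_{v\in\mathcal C_s}|x_s^\top v|$. Then*
$$\mathbb E\sum_{s=1}^Th_s\le Cd^{3/2}\log(T+2).$$

**Proposition 3.** *For $T\ge2$, Algorithm 2 satisfies $\mathbb ER(T)\le CKd^{3/2}\log T$.*

Our main result is that the better of these two bounds is optimal.

**Proposition 4.** *There is a universal $T_0$ such that, for all $K,d\ge2$ and $T\ge\max\{T_0,(Kd)^4\}$,*
$$c\min\{K^{4/3}d,\,Kd^{3/2}\}\log T\;\le\;R^*(K,d,T)\;\le\;C\min\{K^{4/3}d,\,Kd^{3/2}\}\log T.$$

Thus Algorithm 1 is order-optimal for $K\le d^{3/2}$, and Algorithm 2 for $K\ge d^{3/2}$. In the first range the regret grows faster than the number $Kd$ of unknown weights, because each added node also makes a good node harder to find.

Proposition 2 also has a consequence in stochastic geometry. Let $\varphi$ be a probability measure on the unit sphere that is not concentrated on a great subsphere. Take the hyperplanes $\{v:x^\top v=\xi\}$, where the pairs $(x,\xi)$ form a Poisson process with intensity $\varphi\otimes\mathrm{Leb}$. The zero cell is the cell that contains the origin.

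**Proposition 5.** *For every such $\varphi$, the zero cell has at most $Cd^{3/2}$ facets in expectation.*

For uniform $\varphi$, Kabluchko [14] showed that this expectation is asymptotic to $\sqrt{2\pi/3}\,d^{3/2}$. Hence the isotropic case is extremal up to a constant factor.

## 5. Conclusions

When the task node knows the threshold behind the logit bit, the minimax regret has order $Kd\min\{K^{1/3},\sqrt d\}\log T$, and two simple algorithms attain it. The lower bound uses features that react to earlier feedback. We have not determined the rate for features fixed in advance or for short horizons, and we have not optimized the constants.

## 6. Appendix

Let $Z\succeq I$, $0<\|x\|\le1$, $\sigma=\|x\|_{Z^{-1}}$ and $Z'=Z+xx^\top/\sigma$. Then $\sigma\le1$, and
$$Z'\preceq2Z,\qquad\log\det Z'\ge\log\det Z+\frac\sigma2,\qquad\|Z'\|^{1/2}\le\|Z\|^{1/2}+\frac12.\tag{2}$$
These follow, in order, from $xx^\top\preceq\sigma^2Z$, from $\det Z'=(1+\sigma)\det Z$, and from $\sigma\ge\|x\|/\|Z\|^{1/2}$. They replace the determinant lemma of [15].

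### 6.1. Proof of Proposition 1

Write $\sigma_t$ for the value of $\sigma_J$ in slot $t$. Put $z_t=(w_J-\bar w_J)^\top x_J/\sigma_t$, with $z_t=0$ if $x_J=0$. By (2), each $\log\det Z_i$ stays below $2d\log(1+T/2)$, so
$$\sum_t\sigma_t\le4Kd\log(1+T/2).\tag{3}$$

Consider the potential $\sum_i\|\bar w_i-w_i\|_{Z_i}^2$, which is initially at most $K$. Step 3 raises it by $\sigma_tz_t^2$. Let $D_t$ be the squared length of the move in step 4, in the norm used there. The target set is convex and contains $w_{I_t}$, so step 4 lowers the potential by at least $D_t$. Therefore
$$\sum_tD_t\le K+\sum_t\sigma_tz_t^2.\tag{4}$$

Let $\mathbb E_t$ and $\Pr_t$ condition on the past and the current features. If node $i$ is chosen and its bit contradicts $\bar w_i$, the Cauchy–Schwarz inequality gives $D_t\ge(\tau_t-\bar w_i^\top x_i)^2/\sigma_i^2$.

For every value of $\tau_t$, node $J$ is chosen with probability at least $1/2$. Its bit contradicts $\bar w_J$ when $\tau_t$ lies strictly between $\bar w_J^\top x_J$ and $\theta_J$, both of which are in $[-1,1]$. Hence, for $\sigma_t>0$,
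$$\mathbb E_tD_t\ge\frac1{12}\int_0^{\sigma_t|z_t|}\frac{r^2}{\sigma_t^2}\,dr=\frac{\sigma_t|z_t|^3}{36}.\tag{5}$$
The final bound is trivial if $\sigma_t=0$. Since $z^2\le72^2+|z|^3/72$, inequalities (3)–(5) give
$$\mathbb E\sum_tD_t\le2K+2\cdot72^2\,\mathbb E\sum_t\sigma_t\le CKd\log T.\tag{6}$$

Regret in slot $t$ requires one of two events. The first is $\theta_J<\tau_t\le U_J$. By (1), (5) and $|z|\le1+|z|^3$, its probability is at most
$$\tfrac14\sigma_t(\gamma+|z_t|)\le\tfrac14(\gamma+1)\sigma_t+9\,\mathbb E_tD_t.$$
The second is $U_J<\tau_t\le\theta_j$, where $j$ is a node with the highest score. On this event, $j$ is chosen with probability at least $1/(2K)$. If it is, then $D_t\ge\gamma^2$, because $\tau_t>U_j$. Thus
$$\Pr\nolimits_t[U_J<\tau_t\le\theta_j]\le\frac{2K}{\gamma^2}\,\mathbb E_tD_t.$$
Sum over $t$ and apply (3) and (6). ∎

### 6.2. Proof of Proposition 2

We divide time into phases and enclose $\mathcal C_s$ in an ellipsoid during each phase. Slots with $x_s=0$ change nothing and are omitted from all sums.

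**Step 1: one phase.** Condition on the past at the start of a phase, and number its slots from 1. Suppose that $Z_1\succeq I$ and that $\|v\|_{Z_1}^2\le8d$ on $\mathcal C_1$. Put
$$\sigma_s=\|x_s\|_{Z_s^{-1}},\qquad Z_{s+1}=Z_s+x_sx_s^\top/\sigma_s.$$
Fix $L\ge1$. Let $n^*$ be the first $n$ with $\sum_{s\le n}\sigma_s\ge Ld$, or the end of the horizon if that comes first. Then $\sum_{s\le n^*}\sigma_s\le2Ld$.

We claim that there is a universal $A\ge8$, independent of $L$, such that with probability at least $3/4$,
$$\|v\|_{Z_{n+1}}^2\le ALd\quad\text{for all }n\le n^*\text{ and all }v\in\mathcal C_{n+1}.\tag{7}$$
The proof is a sequential version of the PAC-Bayes margin argument [16].

Fix a power of two $\lambda\ge1$. For $\eta=(\eta_0,\eta_1,\dots,\eta_T)\in\mathbb R^d\times\mathbb R^T$, define the predictable quantity
$$g_s(\eta)=\frac1{\sigma_s}\,x_s^\top Z_s^{-1}\Big(Z_1^{1/2}\eta_0+\sum_{r<s}\frac{\eta_rx_r}{\sqrt{\sigma_r}}\Big).$$
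Let $E_s(\eta)$ be the event that $|g_s|\ge\lambda$ and $0<\xi_s\operatorname{sign}(g_s)\le\lambda\sigma_s/2$. Let $p_s(\eta)$ be its probability given $\mathcal F_{s-1}$.

For each $\eta$, the process $\exp\sum_{s\le n}(p_s/2-\mathbf 1_{E_s})$ is a nonnegative supermartingale. So is its average over $\eta\sim P=N(0,\lambda^{3/2}I)$. By Ville's inequality, this average never exceeds $e^{\sqrt\lambda}$, except with probability $e^{-\sqrt\lambda}$. Outside that exceptional event, the Donsker–Varadhan inequality gives, for all $n$ and all laws $Q$ of $\eta$,
$$\frac12\sum_{s\le n}\mathbb E_Q\,p_s\le\sum_{s\le n}Q(E_s)+\mathrm{KL}(Q\|P)+\sqrt\lambda.\tag{8}$$

Now take $n\le n^*$ and $v\in\mathcal C_{n+1}$. Put $\rho=\|v\|_{Z_{n+1}}$ and $z_s=x_s^\top v/\sigma_s$. Obtain $Q$ from $P$ by shifting $\eta_0$ by $Z_1^{1/2}v$, and each $\eta_r$ with $r\le n$ by $x_r^\top v/\sqrt{\sigma_r}$. Then
$$\mathrm{KL}(Q\|P)=\frac{\rho^2}{2\lambda^{3/2}},\qquad g_s\sim N(z_s,\lambda^{3/2})\ \text{ under }Q\text{ for }s\le n.$$
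We bound the two sums in (8).

- If $|z_s|\ge\lambda$, then $Q(|g_s|\ge\lambda)\ge1/2$ and $\lambda\sigma_s/2\le|x_s^\top v|/2\le1$. Hence $\mathbb E_Q\,p_s\ge\lambda\sigma_s/40$.
- If $E_s$ occurs, then $z_s\operatorname{sign}(\xi_s)\le\lambda/2$, because $v\in\mathcal C_{n+1}$. So $(g_s-z_s)\operatorname{sign}(\xi_s)\ge\lambda/2$, and $Q(E_s)\le e^{-\sqrt\lambda/8}\,\mathbf 1\{|\xi_s|\le\lambda\sigma_s/2\}$.

Define
$$M_\lambda=\sum_{s\le n}\sigma_s\mathbf 1\{|z_s|\ge\lambda\},\qquad N_\lambda=\sum_{s\le n^*}\mathbf 1\{|\xi_s|\le\lambda\sigma_s/2\}.$$
For $\lambda\le\rho$ we have $\sqrt\lambda\le\rho^2/\lambda^{3/2}$, so (8) yields
$$\lambda^2M_\lambda\le80\lambda e^{-\sqrt\lambda/8}N_\lambda+120\rho^2/\sqrt\lambda.$$
This also holds for $\lambda>\rho$, since $|z_s|\le\|v\|_{Z_s}\le\rho$ then forces $M_\lambda=0$.

Choose a universal power of two $\lambda_0$ such that $480\sum\lambda^{-1/2}\le1/2$ and $\sum e^{-\sqrt\lambda}\le1/8$. Here and below, $\lambda$ runs over the powers of two that are at least $\lambda_0$. Put $Y=\sum\lambda e^{-\sqrt\lambda/8}N_\lambda$. With probability at least $7/8$, simultaneously for all $n$ and $v$,
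$$\begin{aligned}\rho^2&=\|v\|_{Z_1}^2+\sum_{s\le n}\sigma_sz_s^2\le8d+2\lambda_0^2Ld+4\sum_\lambda\lambda^2M_\lambda\\&\le8d+2\lambda_0^2Ld+320Y+\rho^2/2.\end{aligned}$$
The upper density bound gives $\mathbb EN_\lambda\le\lambda Ld/2$, so $\mathbb EY\le CLd$. By Markov's inequality, $Y\le8CLd$ with probability at least $7/8$. This proves (7).

**Step 2: counting phases.** Start the first phase with $Z_1=I$. End a phase at $n^*$, or earlier at the first $n$ for which the inequality in (7) fails. Call the phase good if (7) holds.

In every slot of a phase, $h_s\le\sqrt{ALd}\,\sigma_s$. So each phase contributes at most $2Ld\sqrt{ALd}$ to $\sum_sh_s$.

If a phase ends at $n$, then (2) gives $\|v\|_{Z_{n+1}}^2\le2ALd$ on $\mathcal C_{n+1}$. Start the next phase with the matrix $Z_{n+1}/(AL)+I$. It meets the assumptions of Step 1, since $2d+4\le8d$.

A restart lowers $\log\det Z$ by at most $d\log(AL)$. Every good phase except possibly the last raises it by at least $Ld/2$, and no phase lowers it. A restart cannot raise $\|Z\|$ above $\max\{\|Z\|,2\}$, so (2) gives $\log\det Z\le2d\log(T+2)$ throughout. If there are $m$ phases, of which $m'$ are good, then
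$$(m'-1)L/2-m\log(AL)\le2\log(T+2).$$
Step 1 gives $\mathbb Em'\ge\frac34\mathbb Em$. Choose a universal $L$ with $\log(AL)\le L/8$. Then $\mathbb Em\le2+8\log(T+2)/L$, and the proposition follows. ∎

### 6.3. Proof of Proposition 3

Algorithm 2 chooses $I_t$ without using $\tau_t$. For each node $i$, apply Proposition 2 with $x_t=x_i^{(t)}\mathbf 1\{I_t=i\}$ and $\xi_t=\tau_t-w_i^\top x_t$. The density conditions follow from (1). Call the resulting widths $h_{t,i}$.

At the start of slot $t$ we have $w_i\in\mathcal W_i$ and $\mathcal W_i-w_i\subseteq\mathcal C_t$. Optimism therefore gives $\max_i\theta_i^{(t)}-\theta_{I_t}^{(t)}\le h_{t,I_t}$. By (1), the conditional probability of regret in slot $t$ is at most $h_{t,I_t}/4$. Sum over slots and nodes. ∎

### 6.4. Proof of Proposition 4

The upper bound follows from Propositions 1 and 3. For the lower bound we repeatedly hide one good node among decoys, in the spirit of [6, 17]. The weights and the environment will be random, so we may take the policy to be deterministic.

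We use the following fact [18, Lemma 5.5 and Theorem 5.14]: *a log-concave density on $\mathbb R$ with mean 0 and variance 1 is at most 1 everywhere and at least $1/16$ on $[-1/9,1/9]$.* It applies to every standardized linear function of a uniform point in a convex body.

**Construction.** Put
$$k=d-1,\qquad p=\min\{\lceil k/2\rceil,\lfloor K^{2/3}\rfloor\},\qquad\epsilon=\frac1{2\sqrt T},\qquad\Delta=\epsilon\sqrt p.$$
Let $w_i=(u_i,1/2)$, where the $u_i$ are independent and uniform on the ball $S_0\subset\mathbb R^k$ of radius $1/2$.

There are $M=\lfloor c_0k\sqrt p\log T\rfloor$ episodes of $H=\lfloor K/(288\Delta)\rfloor$ slots each, where $c_0\le1$ is a small universal constant. Since $Kd\le T^{1/4}$, we have $MH\le T$. In the remaining slots all features are zero.

The record consists of the policy's observations and the planted indices, defined below, of the completed episodes. We maintain the invariant that, given the record at the start of an episode, the $u_i$ are independent and uniform on convex sets $S_i$. Let $\bar u_i$ and $\Sigma_i$ be the corresponding mean and covariance.

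Call node $i$ *regular* if at least $\lceil k/2\rceil$ eigenvalues of $\Sigma_i$ are at least $1/T$. Other nodes get zero features. For a regular node, choose a $p\times k$ matrix $G_i$ with $G_i\Sigma_iG_i^\top=I$ and $\|G_i\|\le\sqrt T$. Draw an independent point $u_i'$ uniformly from $S_i$, and put
$$V_i=G_i(u_i-\bar u_i),\qquad V_i'=G_i(u_i'-\bar u_i).$$

Draw the *planted* index $j$ uniformly from all $K$ nodes. The other regular nodes are *decoys*. Taking signs coordinatewise, set $s_i=\operatorname{sign}(V_i')$ for a decoy, and $s_j=\operatorname{sign}(V_j)$ if $j$ is regular. Each regular node shows
$$x_i=(q_i,\,-2q_i^\top\bar u_i),\qquad q_i=\epsilon\,G_i^\top s_i/\sqrt p.$$
This feature has norm at most 1 and score $a_i=\epsilon\,s_i^\top V_i/\sqrt p$.

Call a received bit a *surprise* if it differs from the bit that a zero score would have produced. After a surprise, that node shows the zero feature until the episode ends. Given $j$, every observation that depends on the weights is a system of linear inequalities in a single $u_i$. The invariant is therefore preserved.

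**Step 1: the bits of a decoy.** Given $s_i$, the variable $a_i/\epsilon$ is log-concave with mean 0 and variance 1. Before its first surprise, the decoy's bits say only that $a_i$ lies in an interval containing 0. A surprise at threshold $\tau$ is possible only if this interval contains the segment from 0 to $\tau$.

By the cited fact, that segment has probability at least $\frac1{16}\min\{|\tau|/\epsilon,1/9\}$. Together with Chebyshev's inequality, this gives the conditional bounds
$$\Pr[\text{surprise}]\le144\epsilon^2/\tau^2,\qquad\Pr[\text{unhappy}]\ge1/512\ \ \text{if }\tau\ge\epsilon/32.\tag{9}$$
Both also hold for a node that shows the zero feature.

**Step 2: most nodes stay regular.** Let $\Lambda=\sum_i\log(\operatorname{vol}S_0/\operatorname{vol}S_i)$. Condition on the record, on $j$, on the decoys' sign vectors and on all thresholds of the episode. Then $s_j$ and the received bits form a function of $(u_1,\dots,u_K)$ whose level sets are the possible new products $\prod_iS_i$. The expected increase of $\Lambda$ is the entropy of this function. We bound it by the chain rule, omitting the first two terms if $j$ is not regular.

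- The vector $s_j$ has entropy at most $p\log2$.
- The planted score $a_j=\epsilon\|V_j\|_1/\sqrt p$ is nonnegative and has mean at most $\Delta$. Its comparisons with all the thresholds are determined by the number of thresholds in $(0,a_j]$. This number has mean at most $H\Delta/4\le K$, so its average conditional entropy is at most $1+\log(1+K)$.
- By (9), every bit from another node has conditional entropy at most $h_{\rm b}(\min\{1/2,144\epsilon^2/\tau_t^2\})$, where $h_{\rm b}$ is the binary entropy. By (1), the mean of this bound is at most $C\epsilon$.

Since $p\le K^{2/3}\le K/\sqrt p$ and $H\epsilon\le K/\sqrt p$, the total is at most $CK/\sqrt p$. Hence $\mathbb E\Lambda\le Cc_0Kk\log T$ at the start of every episode.

A node that is not regular has $\det\Sigma_i\le T^{-k/2}$. The Gaussian maximizes entropy for a given covariance, so $\operatorname{vol}S_i\le(2\pi e)^{k/2}T^{-k/4}$. Also $\operatorname{vol}S_0\ge k^{-k/2}\ge T^{-k/8}$. For large $T_0$, such a node therefore contributes at least $(k/16)\log T$ to $\Lambda$.

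Choose $c_0$ small enough. By Markov's inequality, each episode starts with more than $K/2$ regular nodes with probability at least $1/2$.

**Step 3: regret in such an episode.** Condition on such a record. Consider a reference run in which no node is planted, so that $s_i=\operatorname{sign}(V_i')$ for all regular $i$. Replacing the true weight $u_j$ by $u_j'$ produces a run with exactly the law of the episode in which $j$ is planted. The starting features are the same, and the score of $j$ changes from $a_j$ to $b_j=\epsilon\|V_j'\|_1/\sqrt p$.

Call a regular node $j$ *useful* if $|a_j|\le8\Delta$ and $\Delta/16\le b_j\le8\Delta$. We have $\Pr[|a_j|>8\Delta]\le1/64$ and $\Pr[b_j>8\Delta]\le1/8$. Each coordinate of $V_j'$ has absolute value below $1/8$ with probability at most $1/4$. So with probability at least $1/2$, at most half of the coordinates do, and then $b_j\ge\Delta/16$.

Regular nodes are thus useful independently, each with probability at least $1/3$. Let $n_u$ be the number of useful nodes. Fix one regular node, and count the other useful nodes only when this one is useful. At least $K/4$ other nodes are regular, so
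$$\mathbb E(n_u-1)_+\ge K/36.$$

Fix a slot $t$ of the episode. Call an earlier slot of the episode *close* if its threshold lies in $[-8\Delta,8\Delta]$. The number $n_c$ of close slots has mean at most $4H\Delta\le K/72$. Let $\mathcal U_t$ be the set of useful nodes that the reference run chooses neither in slot $t$ nor in a close slot. Then
$$|\mathcal U_t|\ge(n_u-1)_+-n_c.$$
The right side is independent of $\tau_t$ and has mean at least $K/72$.

Let $j\in\mathcal U_t$. Whenever $j$ was chosen, the scores $a_j$, $b_j$ and $0$ gave the same bit. So the run with $j$ planted agrees with the reference run through slot $t$, and $j$ still has score $b_j$ in it. That run incurs regret in slot $t$ if $\tau_t\in[\Delta/32,\Delta/16]$ and node $I_t$ is unhappy.

The threshold falls in this interval with probability at least $\Delta/192$. Given the observations of the reference run, the pairs $(u_i,u_i')$ remain independent across nodes. So (9) still applies to $I_t$ after conditioning on the other nodes' pairs, which determine $\mathcal U_t$. Averaging over $j$, the probability of regret in slot $t$ is at least
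$$\frac1K\cdot\frac{\Delta}{192}\cdot\frac1{512}\cdot\frac K{72}=c\Delta.$$

Steps 2 and 3 give $\mathbb ER(T)\ge cMH\Delta\ge cKk\sqrt p\log T$, where $T_0$ is large enough to absorb the rounding. Finally, $k\ge d/2$ and $\sqrt p\ge c\min\{K^{1/3},\sqrt d\}$. ∎

### 6.5. Proof of Proposition 5

Let hyperplanes arrive in continuous time with intensity $\varphi\otimes\mathrm{Leb}$ per unit time, and let $\mathcal Z_t$ be the zero cell at time $t$. Then $\mathcal Z_t$ has the law of $\mathcal Z_1/t$. Put $\psi(S)=\int\sup_{v\in S}|x^\top v|\,\varphi(dx)$.

A hyperplane forms a facet exactly when it cuts the zero cell of the others. By the Mecke formula, the expected number of facets of $\mathcal Z_1$ is at most $2\,\mathbb E\psi(\mathcal Z_1)$.

Let $B$ be the ball of radius 2. The hyperplanes that meet $B$ arrive at rate 4, with $x_s\sim\varphi$ and $\xi_s$ uniform on $[-2,2]$, independently of the arrival times. Let $N_r$ count these arrivals up to time $r$. Proposition 2 and Jensen's inequality give
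$$\int_0^r\frac{\mathbb E\psi(\mathcal Z_1\cap tB)}t\,dt=\int_0^r\mathbb E\psi(\mathcal Z_t\cap B)\,dt=\frac14\,\mathbb E\sum_{s\le N_r}h_s\le Cd^{3/2}\log(4r+2).$$
The numerator on the left increases to $\mathbb E\psi(\mathcal Z_1)$. Divide by $\log r$ and let $r\to\infty$. ∎
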